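# Limited linear readout makes the 1/n power law the energy-optimal spectrum of frequency-ordered neural codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance eigenspectrum of visual cortex decays roughly as $1/n$ for natural images and as $n^{-1-2/D}$ for $D$-dimensional stimuli. A trade-off between energy and information has been proposed to select the exponent, but it presupposes a power law and a decoder that sees every neuron. Here we assume no power law, and limit the number of weighted sums that a decoder may adaptively take from a population with Gaussian noise. For arbitrary codes of many equiprobable stimuli, we bound this number from below in terms of the spectrum alone. The bound is attained to leading exponential order whenever the spectrum has spare capacity. For periodic stimuli of fixed dimension, and codes whose principal components are ordered by frequency, we prove that the $1/n$ law is forced. As the input noise vanishes, every such code that delivers the full Fisher information with subpolynomially many readouts and asymptotically minimal energy has the cumulative spectrum of $\lambda_n=2\sigma_0^2/n$ to leading order, where $\sigma_0^2$ is the neural noise variance. Finally, for a fixed Fourier code and vanishing neural noise, a bounded number of readouts attains the error exponent of the ideal observer if and only if $\lambda_n\le n^{-1-2/D+o(1)}$.

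## I. Introduction

How variance should be distributed over the dimensions of a neural population is a basic question about sensory coding. Stringer et al. [1] found that the variance $\lambda_n$ of the $n$th principal component in visual cortex decays as $n^{-\alpha}$. The exponent is close to $1$ for natural images and lies near $\alpha_c=1+2/D$ for stimuli of dimension $D$. They also proved that a differentiable code cannot have a slower decay, and proposed that the cortex is as high-dimensional as smoothness permits.

Tatsukawa and Teramae [2] asked what smoothness is good for. Within a small-noise Gaussian approximation, they found that the Fisher information of a power-law Fourier code stays at its maximum throughout the non-differentiable range. They then recovered $\alpha_c$ as the optimum, at fixed gain, by charging for energy. Their discussion notes that the power law was put in by hand, that only Fourier receptive fields were treated, and that a resemblance to the Shannon–Hartley theorem remained to be explained. Other recent accounts of broad spectra invoke resource-constrained Fisher information [3] or chaotic recurrent dynamics [4].

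Fisher information is known to overlook large decoding errors [5, 6]. It also overlooks the cost of reading. The weights that extract it depend on the stimulus, which the decoder does not yet know. This cost may matter in the cortex, where areas appear to communicate through few dimensions [7].

Here we count the weighted sums that a decoder takes from the population, allowing each set of weights to depend on all earlier results. This is the model of adaptive sensing, where bounds are known for particular signal classes: sparse vectors [8, 9], Gaussian signals [10] and low-rank matrices [11]. The closest work is that of Price and Woodruff [8]. From it we take the idea that the gain from one measurement is limited by the information already acquired. Truncated likelihoods were used for query lower bounds in Ref. [12]. Our decoders are variants of list decoding on a tree [13]. It is also known that equal energy per level of a tree code can reach Shannon's limit [14], and that a variance profile can decide whether search is easy [15, 16]. What we add is a sharp bound for arbitrary codes in terms of their spectrum, and the characterizations of both cortical exponents to which the method leads.

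We will prove that (i) for arbitrary codes, the Shannon–Hartley capacities of the leading principal components bound the number of readouts from below, with the correct exponent when there is spare capacity. For Fourier codes of subpolynomial energy, (ii) the accessible Fisher information vanishes below an explicit number of readouts. For frequency-ordered codes and vanishing input noise, (iii) energy and readout together select the $1/n$ law, including its amplitude. For a fixed Fourier code and vanishing neural noise, (iv) $1+2/D$ is the boundary at which a bounded readout ceases to match the ideal observer. No Gaussian approximation of the likelihood is made. All proofs are in the Supplemental Material.

## II. Results

### A. Population coding with a limited readout

A random input $\phi$ evokes the activity
$$
r=f(\phi)+\xi\in\mathbb R^N,\qquad \xi\sim\mathcal N(0,\sigma_0^2 I).\tag{1}
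$$
After a shift and a rotation, $f(\phi)$ has mean zero and diagonal covariance with entries $\lambda_1\ge\dots\ge\lambda_N$. We set $\lambda_j=0$ for $j>N$. Except in Sec. II E, activity is measured in units of the noise, so that $\sigma_0=1$. Logarithms are natural and $\langle\cdot\rangle$ denotes expectation. Define
$$
E=\sum_j\lambda_j,\qquad E_{m,n}=\sum_{m<j\le n}\lambda_j,\qquad \mathcal C_n=\sum_{j\le n}\tfrac12\log(1+\lambda_j).\tag{2}
$$
Thus $E$ is the energy cost of Ref. [2], and $\mathcal C_n$ is the Shannon–Hartley capacity of the first $n$ components.

A *decoder with $T$ readouts* ($T\ge1$) observes
$$
y_t=w_t^\top r,\qquad t=1,\dots,T,\tag{3}
$$
where $w_t$ is any measurable function of $y_1,\dots,y_{t-1}$. Its output is any function of $y=(y_1,\dots,y_T)$. It knows the code and has unlimited computing power. This covers every network whose first layer takes $T$ weighted sums, with arbitrary feedback onto the later weights. It also covers every algorithm that compares the likelihoods of $T$ candidate stimuli. The ideal observer is the case $T=N$.

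### B. Shannon–Hartley capacity and the number of readouts

Let us first suppose that $\phi$ is one of $M$ equiprobable stimuli, with no geometry at all. A decoder that has used the first $n$ components has gained at most $\mathcal C_n$ nats. With this knowledge it can raise the signal variance that one readout draws from the remaining components to about $e^{\mathcal C_n}\lambda_{n+1}$, and no further. Since $\lambda_{n+1}$ is at most about $1/n$, progress should require about $ne^{-\mathcal C_n}$ readouts. This suggests the quantity
$$
T_{\rm S}=\max\Big\{1,\ \max_{n\le M}\,n\,e^{-\mathcal C_n}\Big\}.\tag{4}
$$

We say that a code is *dominated* by a nonincreasing sequence $(\lambda_j)$ if its $j$th eigenvalue is at most $\lambda_j$ for every $j$.

**Theorem 1.** *Let $M\to\infty$ through powers of two, and let $(\lambda_j)$ be any spectrum, possibly depending on $M$.*

*(a) If a code dominated by $(\lambda_j)$ can be decoded with $T$ readouts and success probability tending to one, then $\mathcal C_M\ge(1-o(1))\log M$ and $T\ge M^{-o(1)}T_{\rm S}$.*

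*(b) Suppose that $\mathcal C_{\lfloor M^{1-\epsilon}\rfloor}\ge(1+\epsilon)\log M$ for a fixed $\epsilon>0$. Then such a code and decoder exist with $T\le M^{o(1)}T_{\rm S}$.*

Since $E_{0,n}\ge2\mathcal C_n$, every code that can be decoded with $M^{o(1)}$ readouts satisfies
$$
\sum_{j\le n}\lambda_j\ \ge\ 2\log n-o(\log M)\qquad\text{for all } n\le M.\tag{5}
$$
Conversely, the spectrum $\lambda_n=2s/n$ has $\mathcal C_n=s\log n+O(1)$, so part (b) applies with $T_{\rm S}=O(1)$ for every $s>1$. In the sense of Eq. (5), *the $1/n$ law is the flattest spectrum that can be read.* Neither smoothness nor stimulus dimension enters this conclusion.

Energy alone imposes no such restriction, because orthogonal signals have a flat spectrum and attain Shannon's minimum energy $(2+o(1))\log M$. By Theorem 1, they need $M^{1-o(1)}$ readouts.

### C. Fisher information of a limited readout

We now turn to the model of Ref. [2]. The stimulus $\theta$ is uniform on the torus $[0,2\pi)^D$, with $D$ fixed. The neurons receive $\phi=\theta+\eta$, where $\eta\sim\mathcal N(0,\sigma_1^2I)$. Up to a constant, the number of stimuli that the input noise leaves distinguishable is
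$$
M=\sigma_1^{-D}.
$$
Let $I_y(\theta)$ be the exact Fisher information matrix of the readouts, and put
$$
\rho=\frac{\sigma_1^2}{D}\,\big\langle \operatorname{tr} I_y(\theta)\big\rangle_\theta\in[0,1].\tag{6}
$$
The plateau $1/\sigma_1^2$ of Ref. [2] corresponds to $\rho=1$.

List the nonzero vectors of $\mathbb Z^D$, one from each pair $\pm k$, in order of increasing length as $k_1,k_2,\dots$. A *Fourier code* is
$$
f_{2i-1}(\phi)=\sqrt{2\lambda_{2i}}\,\cos k_i^\top\phi,\qquad f_{2i}(\phi)=\sqrt{2\lambda_{2i}}\,\sin k_i^\top\phi,\tag{7}
$$
where $\lambda_{2i-1}=\lambda_{2i}$ is any nonincreasing sequence. For these codes, extra energy at low frequencies adds little resolution, so each band must pay for its own range of scales. Accordingly, Eq. (4) is replaced by
$$
T_{\rm F}=\max_{\substack{2\le m\le n\le M\\ m,n\ \text{even}}}\ \frac nm\,e^{-E_{m,n}/2}.\tag{8}
$$

**Theorem 2.** *Let $\sigma_1\to0$, consider Fourier codes with $E\le M^{o(1)}$, and fix $b>0$.*

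*(a) If $T\le M^{-b}T_{\rm F}$, then $\rho\to0$ for every decoder.*

*(b) If $N\le M^{1+o(1)}$, there is a decoder with $T\le M^{b}T_{\rm F}$ whose $\rho$ is within $o(1)$ of that of the ideal observer. It also computes the ideal posterior of $\phi$ up to $o(1)$ in mean total variation.*

Under these assumptions, the accessible information thus rises from none to all that the population holds as $\log T/\log M$ crosses a single value.

### D. The energy-information trade-off with a limited readout selects the 1/n law

We can now ask which spectrum is best, without assuming a power law or Fourier receptive fields. We keep only the observation, used in Ref. [2], that principal components are roughly ordered by frequency. We call a code *frequency-ordered* if
$$
\big\langle|\nabla f_j|^2\big\rangle\le\kappa\,j^{2/D}\lambda_j\qquad\text{for all } j,\tag{9}
$$
with a fixed constant $\kappa$. Fourier codes satisfy this, as do smooth wavelet codes whose variances decrease with scale refinement. Equation (9) restricts the shapes of the components but allows every spectrum.

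**Theorem 3.** *Fix $D$ and $\kappa$.*

*(a) For each $\rho_0>0$ there is $c=c(D,\kappa,\rho_0)>0$ with the following property. If a frequency-ordered code achieves $\rho\ge\rho_0$ with $T$ readouts, then*
$$
\frac{c}{T(1+E)^{D/2}}\cdot\frac1n\ \le\ \lambda_n\ \le\ \frac En\qquad\text{for all } n\le\frac{cM}{(1+E)^{D/2}}.\tag{10}
$$

*(b) Let $\sigma_1\to0$. If frequency-ordered codes achieve $\rho\to1$ with $T=M^{o(1)}$, then $E\ge(2-o(1))\log M$. If moreover $E=(2+o(1))\log M$, then*
$$
\sum_{j\le n}\lambda_j=2\log n+o(\log M)\qquad\text{uniformly in } n\le M.\tag{11}
$$

*(c) For each $s>1$, the Fourier code with $\lambda_{2i}=s/i$ and a suitable $N=M^{1+o(1)}$ has $E=(2s+o(1))\log M$. As $\sigma_1\to0$, a decoder with at most $(\log M)^{K(D,s)}$ readouts estimates $\phi$ to within $o(\sigma_1)$ with probability tending to one, and has $\rho\to1$.*

In Eq. (10), energy bounds the spectrum from above and readout bounds it from below, both by multiples of $1/n$. If $E$ and $T$ are polynomial in the information $\log M$, then $\lambda_n$ equals $1/n$ up to factors polynomial in $\log M$ throughout the stated range. The power law therefore appears even without exact optimization. Parts (b) and (c) show that minimizing the energy also fixes the amplitude. In the original units, Eq. (11) is the cumulative form of $\lambda_n=2\sigma_0^2/n$.

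The same conclusion holds for a performance measure of the type used in Ref. [2].

**Corollary.** *Fix $0<\gamma<1$, allow $e^{\sqrt{\log M}}$ readouts, and put*
$$
J=\rho-\gamma\,\frac{E}{2\log M}.\tag{12}
$$
*As $\sigma_1\to0$, the supremum of $J$ over all Fourier codes and decoders tends to $1-\gamma$. Every sequence that attains this limit satisfies Eq. (11).*

### E. The exponent 1 + 2/D marks the limit of a bounded readout

The decoder of Theorem 3 uses more readouts as the required precision grows. What changes if their number is fixed?

Consider one Fourier code with infinitely many neurons, $\sum_j\lambda_j<\infty$ and $\lambda_{2D}>0$. There is no input noise, and we let $\sigma_0\to0$. A decoder may connect to any finite number of neurons. Let $\mathrm{err}_T$ be the infimum of the radii $\varrho$ such that some decoder with $T$ readouts achieves $\Pr[|\hat\theta-\theta|\le\varrho]\ge1/2$. The error of the ideal observer is $\mathrm{err}_\infty=\inf_T\mathrm{err}_T$.

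**Theorem 4.** *For such a code, there is a fixed $T$ with $\mathrm{err}_T\le\mathrm{err}_\infty^{\,1-o(1)}$ as $\sigma_0\to0$ if and only if*
$$
\lambda_n\le n^{-1-2/D+o(1)}\qquad(n\to\infty).\tag{13}
$$
*When Eq. (13) holds, $2D$ nonadaptive readouts suffice.*

This reconciles the views of Refs. [1] and [2]. A code with a slower decay is not harmed by its roughness. However, along a sequence of vanishing noise levels, every fixed number of readouts misses a positive fraction of the digits that it encodes.

## III. Discussion

We have obtained both cortical exponents from a single restriction on the decoder. For frequency-ordered codes, the exponent $1$ is forced when energy and readout are both subpolynomial in the resolution. For a fixed Fourier code, the exponent $1+2/D$ is the boundary for a bounded readout. These statements concern different limits. Both also differ from the fixed-gain optimization of Ref. [2], since the amplitude in Theorem 3 is free and Theorem 4 has no energy cost.

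The mechanism behind the $1/n$ law is simple. Each nat already decoded lets the decoder reach $e$ times as many components. Under $\lambda_n=2s\sigma_0^2/n$, the newly reached components supply $s$ further nats. Decoding sustains itself when $s>1$, and the energy cost pushes $s$ down to $1$. This resembles the critical branching ratio of neuronal avalanches, although we claim no dynamical connection.

The results have several limits. The noise is Gaussian and isotropic. We count readouts, and do not charge for synapses or for the feedback that sets them. The constants in Theorems 2–4 depend on $D$, so only Theorem 1 applies directly to ensembles such as natural images. Without frequency ordering, the bound (5) is one-sided, because Theorem 1(b) also admits low-dimensional codes of nearly minimal energy. Whether the cortex operates near the amplitude $2\sigma_0^2$ is an empirical question that we have not examined.

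---

# Supplemental Material

Throughout, $R=\log M$ and $\|P-P'\|=\sup_F|P(F)-P'(F)|$. The vector $f_{m,n}$ is $f$ with all components outside $m<j\le n$ set to zero. The constants $c,C,K$ may change from line to line and depend only on fixed parameters. Distances between stimuli are measured on the torus.

## I. Two bounds on what a limited readout can see

In lower bounds we may assume that $T\le N$ and, by the Gram–Schmidt procedure, that the $w_t$ are orthonormal. By rotation invariance of the noise, $y_t$ given $(\phi,y_1,\dots,y_{t-1})$ then has law $\mathcal N(w_t^\top f(\phi),1)$.

Let $P$ be the joint law of $(\phi,y)$. Let $P_n$ be the same law when the decoder is applied to $f_{0,n}(\phi)+\xi$. We call an event $F$ *$\beta$-thin* if $\Pr_\phi[(\phi,y)\in F]\le\beta$ for every fixed $y$.

**Lemma 1.** *Fix $v>0$. Put $u_t=w_t^\top f_{n,N}(\phi)$ and $B=\{\sum_{t\le T}u_t^2>v\}$. Then $B$ depends only on $(\phi,y_1,\dots,y_{T-1})$ and is $(T\lambda_{n+1}/v)$-thin. Moreover,*
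$$
|P(F)-P_n(F)|\le\tfrac12\sqrt v\qquad\text{for every }F\supseteq B,\tag{S1}
$$
$$
\|P-P_n\|\le\min\{P(B),P_n(B)\}+\tfrac12\sqrt v.\tag{S2}
$$

*Proof.* For fixed $y$, each $w_t$ is a fixed unit vector, so $\langle u_t^2\rangle_\phi\le\lambda_{n+1}$. Markov's inequality gives thinness.

Put $V_t=\sum_{i\le t}u_i^2$, which is determined before $y_t$ is drawn. Define a third law $\tilde P$ by giving $y_t$ the conditional mean $w_t^\top f_{0,n}(\phi)+u_t\mathbf 1\{V_t\le v\}$. The chain rule for relative entropy gives
$$
\mathrm{KL}(P_n\|\tilde P)=\tfrac12\Big\langle\sum_tu_t^2\,\mathbf 1\{V_t\le v\}\Big\rangle_{P_n}\le\frac v2 .
$$
Hence $\|P_n-\tilde P\|\le\sqrt v/2$ by Pinsker's inequality. The densities of $P$ and $\tilde P$ agree outside $B$, so $P(F^c)=\tilde P(F^c)$ when $F\supseteq B$. This proves Eq. (S1).

For arbitrary $F$, we have $P(F)\le P(F\cup B)\le P_n(F)+P_n(B)+\sqrt v/2$. The same holds with $P$ and $P_n$ exchanged, which proves Eq. (S2). ∎

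**Lemma 2.** *Let $g(\phi)\in\mathbb R^N$ take at most $Q$ values, and put $a=|f_{0,n}(\phi)-g(\phi)|$. For every $\beta$-thin event $F$ and all $A,z>0$,*
$$
P_n(F)\le\Pr[a>A]+e^{-z^2/2}+Q\,e^{A^2/2+zA}\beta.\tag{S3}
$$

*Proof.* Given $\phi$, consider the log-likelihood ratio of $\mathcal N(f_{0,n}(\phi),I)$ to $\mathcal N(g(\phi),I)$. Under the first law it equals $a^2/2+aZ$, with $Z$ standard normal. It is therefore at most $A^2/2+zA$, except with probability $\Pr[a>A]+e^{-z^2/2}$.

On the remaining event, change to the second law. Bound its density by the sum of the $Q$ densities $\mathcal N(g',I)$, where $g'$ ranges over the values of $g$. Under each of these, $y$ is independent of $\phi$, so $F$ has probability at most $\beta$. ∎

For a frequency-ordered code and $1\le m\le n$, we use the following choice of $g$. Put
$$
G_m=\sum_{j\le m}j^{2/D}\lambda_j\le Em^{2/D},
$$
so that $\langle|\nabla f_{0,m}|^2\rangle\le\kappa G_m$. Divide the torus into equal cubes whose side is a small constant times $(1+G_m)^{-1/2}$. Let $g$ be the average of $f_{0,m}$ on each cube. The Poincaré inequality gives
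$$
Q\le C(1+G_m)^{D/2},\qquad a^2=|f_{m,n}(\phi)|^2+a_0^2,\qquad\langle a_0^2\rangle\le1,\tag{S4}
$$
where $a_0=|f_{0,m}-g|$.

## II. Derivation of the number of readouts for arbitrary codes

### A. Lower bound: Theorem 1(a)

Lowering the spectrum lowers $\mathcal C_M$ and raises $T_{\rm S}$. We may therefore take $(\lambda_j)$ to be the actual spectrum of the code.

Under $P_n$, the mutual information between $\phi$ and $y$ is at most $\mathcal C_n$, by data processing and the Gaussian maximum-entropy bound [17]. A $\beta$-thin event $F$ has probability at most $\beta$ under the product of the marginals. Data processing applied to its indicator gives Fano's inequality in the form
$$
P_n(F)\log(1/\beta)\le\mathcal C_n+\log2.\tag{S5}
$$
The success event is $1/M$-thin. The covariance has rank less than $M$, so $P_M=P$. Hence $\mathcal C_M\ge(1-o(1))R$.

Now fix $n\le M$. If $n<2R$ or $\mathcal C_n>R$, then $ne^{-\mathcal C_n}\le2R$ and there is nothing to prove. Otherwise $\frac n2\log(1+\lambda_n)\le R$, so
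$$
\lambda_{n+1}\le e^{2R/n}-1\le4R/n.
$$
Take $v=1/R$, and let $F$ be the union of $B$ and the success event. It is $(5R^2T/n)$-thin, and $P_n(F)\ge1-o(1)$ by Eq. (S1). Equation (S5) then gives $\log(n/T)\le\mathcal C_n+o(R)$, uniformly in $n$. ∎

### B. Construction of the code: Theorem 1(b)

*Blocks.* Put
$$
\Delta=R^{2/3},\qquad\mu_j=\frac{\lambda_j}{1+1/R},\qquad c_j=\tfrac12\log(1+\mu_j),\qquad\mathcal C_n'=\sum_{j\le n}c_j.
$$
By concavity, $\mathcal C'_n\ge\mathcal C_n/(1+1/R)$. Let $N$ be the first index with $\mathcal C'_N\ge R+2\Delta$. The hypothesis gives $N\le M^{1-\epsilon}$ for large $M$. For each $n\le N$, either $\mathcal C_n'\ge R$ or $\mathcal C_n\le\mathcal C_n'+1$. In both cases
$$
\log n-\mathcal C'_n\le\log T_{\rm S}+1.\tag{S6}
$$

Cut $1,\dots,N$ into consecutive blocks with endpoints $n_1<\dots<n_L=N$, closing a block as soon as its sum of $c_j$ reaches $1$. Then $L\le2R$. Because $c_j$ is nonincreasing, each block is a single index or has sum less than $2$.

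Put $\Gamma_\ell=\mathcal C'_{n_\ell}$. To define $d_\ell$, round $\max\{\Gamma_\ell,\log n_\ell+\Delta\}$ up to a multiple of $\log2$ and cap the result at $R$. Set $d_0=\Gamma_0=0$. The sequence $d_\ell$ is nondecreasing, $d_L=R$, and $e^{d_\ell}\ge n_\ell e^\Delta$ for $\ell\ge1$ and large $M$.

*The code.* Write the stimuli as binary strings. The level-$\ell$ prefix of $\phi$ consists of its first $d_\ell/\log2$ bits. For $j$ in block $\ell$, set
$$
f_j(\phi)=\sqrt{\mu_j}\,X_{j,u},
$$
where $u$ is this prefix and the $X_{j,u}$ are independent standard normal variables.

*Its spectrum.* We use the fact that a $p\times q$ standard Gaussian matrix has operator norm at most $\sqrt p+\sqrt q+t$, except with probability $e^{-t^2/2}$ [18]. We take $t=R$.

Let $U_\ell$ be the matrix with entries $X_{j,u(\phi)}/\sqrt M$, with rows indexed by $\phi$ and columns by $j$ in block $\ell$. Then $U_\ell=e^{-d_\ell/2}O_\ell X_\ell$, where $O_\ell$ is deterministic with orthonormal columns and $X_\ell$ is standard Gaussian with $e^{d_\ell}$ rows. For $i<\ell$, the matrix $U_i^\top O_\ell$ has rank at most $n_\ell$ and is independent of $X_\ell$. Hence, with probability $1-o(1)$, we have for all $\ell$ and all $i<\ell$
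$$
\|U_\ell\|\le1+2Re^{-\Delta/2},\qquad \|U_i^\top U_\ell\|\le\|U_i\|\,(2\sqrt{n_\ell}+R)\,e^{-d_\ell/2}\le6Re^{-\Delta/2}.
$$
The matrix $U=(U_1,\dots,U_L)$ then satisfies $\|U^\top U\|\le1+O(R^2e^{-\Delta/2})\le1+1/R$. The covariance of $f$ is thus at most $\operatorname{diag}(\lambda_j)$ in the semidefinite order, so the code is dominated by $(\lambda_j)$.

*The decoder.* At level $\ell$, extend the retained prefixes in all possible ways. Keep the
$$
\Lambda_\ell=\big\lceil R^3e^{d_\ell-\Gamma_\ell+\Delta}\big\rceil
$$
extensions of highest likelihood given $r_1,\dots,r_{n_\ell}$, or all of them if there are fewer. Note that $\Lambda_L=1$.

Comparing the likelihoods costs one readout in total if the block is a single index. Otherwise it costs one readout per candidate. In that case $\Gamma_{\ell-1}\ge\Gamma_\ell-2$. Since also $d_{\ell-1}\ge\Gamma_{\ell-1}-2\Delta$, the number of candidates is at most
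$$
\Lambda_{\ell-1}e^{d_\ell-d_{\ell-1}}\le e^{d_\ell-\Gamma_\ell+o(R)}\le M^{o(1)}T_{\rm S},
$$
by Eq. (S6). Summing over the levels gives the claimed cost.

*Its error.* Let $p_\tau$ be the density of $\mathcal N(0,\tau)$. Ranking by likelihood is the same as ranking by the sum of
$$
\imath_j(u)=\log\frac{p_1(r_j-f_j(u))}{p_{1+\mu_j}(r_j)}.
$$
For the true stimulus these terms are independent, with means $c_j$ and variances $\mu_j/(1+\mu_j)\le\min\{1,2c_j\}$. The total variance is $O(R)$. By Kolmogorov's inequality, with probability $1-o(1)$ all partial sums lie within $\Delta/2$ of their means. Condition on $\phi$, the true codeword and $r$, and assume that this event holds.

Consider a wrong level-$\ell$ prefix that agrees with the truth exactly through level $i<\ell$. Its entries in blocks $i+1,\dots,\ell$ are independent of the conditioning. Over these blocks, $\exp\sum_j\imath_j(u)$ therefore has conditional mean one. By Markov's inequality, the prefix ties or beats the truth with probability at most $e^{-(\Gamma_\ell-\Gamma_i-\Delta)}$.

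There are at most $e^{d_\ell-d_i}$ such prefixes. They exist only if $d_i<R$, and then $d_i\ge\Gamma_i$. The expected number of wrong prefixes that tie or beat the truth is thus at most $Le^{d_\ell-\Gamma_\ell+\Delta}$. The truth is discarded only if this number reaches $\Lambda_\ell$ at some level, which has probability at most $L^2/R^3\to0$.

The error averaged over the random code tends to zero, and the code is dominated with probability tending to one. Some realization therefore has both properties. ∎

## III. Upper bounds on the Fisher information of the readouts

### A. Reduction to total variation

Put $x=\eta/\sigma_1$. Differentiating the Gaussian convolution that defines $p(y;\theta)$ gives the score $\langle x\mid y,\theta\rangle/\sigma_1$. Hence
$$
\rho=1-\frac1D\sum_{d=1}^D\operatorname{mmse}(x_d\mid y,\theta),\tag{S7}
$$
where mmse denotes the minimum mean squared error.

**Lemma 3.** *Let two laws of $(x_d,O)$ be at total variation distance at most $\delta$, with $x_d$ standard normal under both. Then their values of $\operatorname{mmse}(x_d\mid O)$ differ by at most $\omega(\delta)$, where $\omega$ is a universal function that tends to $0$ as $\delta\to0$.*

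*Proof.* Clip $x_d$ to $[-h,h]$. This changes the square root of the mmse by at most the $L^2$ norm of the part removed, which vanishes as $h\to\infty$. For the clipped variable, estimators may be confined to $[-h,h]$, so the two errors differ by at most $4h^2\delta$. Take $h=\delta^{-1/4}$. ∎

Now regard $P$ and $P_n$ as laws of $(\theta,\eta,y)$, which does not change their distance. Let $P_*$ be the law when the activity is $f_{0,n}(\theta)+\xi$, and put $\delta=\|P-P_*\|$. Under $P_*$, the variable $x$ is independent of $(\theta,y)$. We obtain
$$
\rho\le\omega(\delta),\qquad\text{and}\qquad\rho\to1\ \text{ implies }\ \delta\to1.\tag{S8}
$$
The first statement is Lemma 3. For the second, let $\hat x_1(y,\theta)$ be the conditional mean under $P$. For every fixed $h>0$, the event $|x_1-\hat x_1|\le h$ has $P$-probability tending to one and $P_*$-probability at most $h$.

For a frequency-ordered code, Pinsker's inequality and Parseval's identity give
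$$
\|P_n-P_*\|\le\tfrac12\big\langle|f_{0,n}(\theta+\eta)-f_{0,n}(\theta)|^2\big\rangle^{1/2}\le\tfrac12\sigma_1\sqrt{\kappa G_n}.
$$
Combining this with Eqs. (S2)–(S4), we have for all $1\le m\le n$ and $A,z,v>0$
$$
\delta\le\Pr[a>A]+e^{-z^2/2}+\frac{\sqrt v}2+C(1+E)^{D/2}\,m\,e^{A^2/2+zA}\,\frac{T\lambda_{n+1}}v+C\sqrt E\Big(\frac nM\Big)^{1/D}.\tag{S9}
$$

### B. Proof of Theorem 3(a)

The upper bound follows from $n\lambda_n\le E$. For the lower bound, Eq. (S8) gives $\delta\ge\delta_0$ for some $\delta_0(\rho_0)>0$. Take $m=n$, so that $\langle a^2\rangle\le1$.

Choose constants $A,z,v$ that make each of the first three terms of Eq. (S9) at most $\delta_0/5$. For $n\le cM(1+E)^{-D/2}$ with $c$ small, the last term is also at most $\delta_0/5$. The fourth term must then be at least $\delta_0/5$. Since $\lambda_n\ge\lambda_{n+1}$, this is the lower bound in Eq. (10). ∎

### C. Proofs of Theorems 2(a) and 3(b)

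Suppose that $E\le M^{o(1)}$ and that, for a fixed $b>0$ and some $1\le m\le n\le M$,
$$
\frac nm\,e^{-E_{m,n}/2}\ge TM^b.\tag{S10}
$$
Then $m\le M^{1-b}$ and $E_{m,n}\le2R$. Replace $n$ by $\min\{n,2\lceil M^{1-b/2}\rceil\}$. Equation (S10) still holds with $b/2$ in place of $b$, and the last term of Eq. (S9) now tends to zero.

Choose $z=R^{1/4}$, $v=1/R$ and $A^2=E_{m,n}+bR/2$. Since $\lambda_{n+1}\le E/n$, the fourth term of Eq. (S9) is at most $M^{-b/4+o(1)}$. Therefore
$$
\delta\le\Pr\big[a^2>E_{m,n}+bR/2\big]+o(1).\tag{S11}
$$

In Theorem 2(a), Eq. (S10) holds with even $m$ and $n$. For a Fourier code we then have $|f_{m,n}(\phi)|^2=E_{m,n}$ for every $\phi$. By Eq. (S4), the probability in Eq. (S11) is at most $2/(bR)$. Thus $\delta\to0$, and $\rho\to0$ by Eq. (S8). ∎

In Theorem 3(b), it suffices to consider sequences with $E\le3R$. Suppose that Eq. (S10) held along a subsequence. Markov's inequality would give
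$$
\delta\le\frac{E_{m,n}+1}{E_{m,n}+bR/2}+o(1)\le\frac4{4+b}+o(1),
$$
which contradicts $\rho\to1$ by Eq. (S8). Since $b$ is arbitrary and $T=M^{o(1)}$, we conclude that
$$
E_{m,n}\ge2\log(n/m)-o(R)\qquad\text{uniformly in }1\le m\le n\le M.
$$
Taking $m=1$ gives $E_{0,n}\ge2\log n-o(R)$, and in particular $E\ge2R-o(R)$. If $E=2R+o(R)$, then also
$$
E_{0,n}\le E-E_{n,\lfloor M\rfloor}\le2\log n+o(R).\qquad∎
$$

## IV. Construction of a coarse-to-fine decoder for Fourier codes

### A. Correlations within a frequency band

Put $S_i(\psi)=\sum_{l\le i}\cos k_l^\top\psi$ for nonzero $\psi\in(-\pi,\pi]^D$. The set $\{0,\pm k_1,\dots,\pm k_i\}$ contains every lattice point of the open ball of radius $|k_i|\le Ci^{1/D}$, and lies in the closed ball. It therefore meets each lattice line parallel to a coordinate axis in consecutive points.

Choose the axis $d$ for which $|\psi_d|$ is largest. At most $Ci^{1-1/D}$ lines contribute, and each gives a geometric sum of modulus at most $\pi/|\psi_d|$. Hence
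$$
|S_i(\psi)|\le C\,i^{1-1/D}/|\psi|.\tag{S12}
$$

Let $m=2p<n=2q$ with $p\ge1$, and put $\tau_i=2\lambda_{2i}$ and $\psi=\phi-u$. Summation by parts gives
$$
f_{m,n}(u)^\top f(\phi)=\sum_{p<i<q}(\tau_i-\tau_{i+1})(S_i-S_p)+\tau_q(S_q-S_p).
$$
Here $|S_i-S_p|\le Ci\,p^{-1/D}/|\psi|$. The coefficients are nonnegative and satisfy
$$
\sum_{p<i<q}(\tau_i-\tau_{i+1})\,i+\tau_q\,q=p\,\tau_{p+1}+\sum_{p<i\le q}\tau_i\le E.
$$
Thus
$$
|f_{m,n}(u)^\top f(\phi)|\le C_0\,E\,m^{-1/D}/|\phi-u|.\tag{S13}
$$
Directly from Eq. (7), we also have
$$
|f_{0,n}(\phi)-f_{0,n}(u)|^2\le CEn^{2/D}|\phi-u|^2.\tag{S14}
$$

### B. The decoder and its cost

Fix $\epsilon\in(0,1)$ and put $W=E+\log N+R$, which tends to infinity. Let $n_\ell=\min\{2^\ell,N\}$ for $1\le\ell\le L$, where $L=\lceil\log_2N\rceil\le2W$.

At level $\ell$, divide the torus into dyadic cubes with the largest side not exceeding $W^{-2}n_\ell^{-1/D}$. Each cube has at most $2^D$ children at the next level. Put $z=\sqrt{6\log W}$. A level-$\ell$ cube with center $u$ *passes* if
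$$
f_{n_i,n_\ell}(u)^\top r\ \ge\ E_{n_i,n_\ell}-1-z\sqrt{E_{n_i,n_\ell}}\qquad\text{for all }1\le i<\ell.\tag{S15}
$$
The decoder retains all cubes at level $1$. At each later level it retains the passing children of retained cubes. Testing a cube costs at most $L$ readouts.

Condition on $\phi$ and write $\mathcal E=E_{n_i,n_\ell}$. The left side of Eq. (S15) is Gaussian with variance $\mathcal E$. For the cube containing $\phi$, its mean is at least $\mathcal E-CW^{-3}\ge\mathcal E-1$, by Eq. (S14). The true cubes are therefore retained at all levels, except with probability $L^2e^{-z^2/2}\le4/W$.

To count the other cubes, put $\varrho_i=C_0Wn_i^{-1/D}$. The *type* of a level-$\ell$ cube is the least $i<\ell$ with $|u-\phi|>\varrho_i$, or $\ell$ if there is none. A cube of type $i\ge2$ has its center within $\varrho_{i-1}$ of $\phi$. Counting volumes shows that there are at most $CW^{3D}n_\ell/n_i$ cubes of type $i$. For $i=1$, this follows from the total number of cubes.

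For a cube of type $i<\ell$, the mean in the $i$th test is at most $1$, by Eq. (S13). The cube passes with probability at most
$$
\exp\Big[-\tfrac12\big(\sqrt{\mathcal E}-z-2\big)_+^2\Big]\le W^Ke^{-(1-\epsilon)\mathcal E/2}.
$$
Here we used $(p-q)_+^2\ge(1-\epsilon)p^2-q^2/\epsilon$ for $p,q\ge0$. For every $i\le\ell$, it follows that
$$
\big\langle\#\{\text{passing level-}\ell\text{ cubes of type }i\}\big\rangle\le W^K\,\frac{n_\ell}{n_i}\,e^{-(1-\epsilon)E_{n_i,n_\ell}/2}.\tag{S16}
$$

Let $T_\epsilon$ be the maximum of $(n/m)e^{-(1-\epsilon)E_{m,n}/2}$ over even $2\le m\le n\le N$. The expected number of readouts is at most $W^KT_\epsilon$. We stop the decoder, and return the empty set, if it would exceed $W$ times this number. After increasing $K$, we obtain a decoder that always uses at most $W^KT_\epsilon$ readouts. It returns a union $\mathcal U$ of at most $W^KT_\epsilon$ level-$L$ cubes, and
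$$
\Pr[\phi\notin\mathcal U]\le5/W.\tag{S17}
$$

### C. Proof of Theorem 2(b)

Here $W=M^{o(1)}$. Extending the range of Eq. (8) from $M$ to $N\le M^{1+o(1)}$ raises the maximum by a factor of at most $M^{o(1)}$. Hence $T_\epsilon\le M^{\epsilon+o(1)}T_{\rm F}$, and any $\epsilon<b$ gives the required cost.

Let $\bar f(\phi)$ be the value of $f$ at the center of the level-$L$ cube containing $\phi$. By Eq. (S14), the laws of $(\phi,r)$ under $f$ and $\bar f$ are within $C/W$ in total variation. Since $|f|$ is constant, the posterior under $\bar f$ has density proportional to $\exp[\bar f(\phi)^\top r]$.

One further readout per retained cube therefore yields this posterior conditioned on $\mathcal U$. Call it $\hat\pi$, and choose it arbitrarily if $\mathcal U$ is empty. Under $\bar f$, the mean distance of $\hat\pi$ from the unconditioned posterior is at most the probability that $\phi\notin\mathcal U$. This is at most $C/W$, by Eq. (S17).

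Define a law $P'$ by drawing $r$ from its true marginal and then $\phi$ from $\hat\pi$. By the triangle inequality, $P'$ is within $C/W$ of the true law of $(\phi,r)$. This proves the statement about the posterior.

Extend both laws by drawing $\eta$ independently and setting $\theta=\phi-\eta$. For the true law this reproduces the model, because $\phi$ is uniform and independent of $\eta$. Under $P'$, the pair $(\theta,\eta)$ depends on $r$ only through $y$, so
$$
\operatorname{mmse}(x_d\mid r,\theta)=\operatorname{mmse}(x_d\mid y,\theta).
$$
By Lemma 3, this equality holds up to $o(1)$ under the true law. Equation (S7) completes the proof. ∎

### D. Proofs of Theorem 3(c) and the Corollary

Take $N=2\lceil Me^{\sqrt R}\rceil$. Then $E=(2s+o(1))R$ and $W=O(R)$. For even $2\le m\le n\le N$, we have $E_{m,n}\ge2s[\log(n/m)-1]$. Choose $\epsilon$ so that $\nu=(1-\epsilon)s-1>0$. Then $T_\epsilon=O(1)$, and the decoder uses at most $R^K$ readouts.

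By Eq. (S16), the expected number of passing level-$L$ cubes whose type satisfies $n_i\le Me^{\sqrt R/2}$ is at most $W^Ke^{-\nu\sqrt R/2}\to0$. Every other level-$L$ cube has its center within
$$
CW\big(Me^{\sqrt R/2}\big)^{-1/D}=o(\sigma_1)
$$
of $\phi$. By Eq. (S17), $\mathcal U$ is nonempty with probability tending to one. The center $\hat\phi$ of any retained cube is then the required estimate.

Represent $\hat\phi-\theta$ in $(-\pi,\pi]^D$. Then $(\hat\phi-\theta)/\sigma_1-x\to0$ in probability. Clip each coordinate of this estimator to $[-h,h]$, and let first $\sigma_1\to0$ and then $h\to\infty$. This shows that the mmse in Eq. (S7) tends to zero, so $\rho\to1$. ∎

For the Corollary, Theorem 3(c) gives $\liminf(\sup J)\ge1-\gamma s$ for every $s>1$. Conversely, any sequence with $\liminf J>0$ has $E=O(R)$ and $\liminf\rho>0$. Theorem 2(a) then forces $T_{\rm F}\le M^{o(1)}$. Taking $m=2$ and the largest even $n\le M$ in Eq. (8) gives $E\ge(2-o(1))R$.

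Hence $\sup J\to1-\gamma$, and a sequence attains this limit only if $\rho\to1$ and $E=(2+o(1))R$. Theorem 3(b) now gives Eq. (11). ∎

## V. Condition for a bounded readout to match the ideal observer

We again rescale so that the noise has unit variance. The spectrum becomes $\mu_j=\lambda_j/\sigma_0^2$. All lower bounds below are uniform in the decoder and in the finite number of neurons that it uses.

### A. Sufficiency of Eq. (13)

The first $2D$ neurons carry the cosine and sine of each coordinate of $\theta$. Reading them gives $\mathrm{err}_{2D}=O(\sigma_0)$.

Fix $H\in(0,1)$. Equation (13) implies $\sum_jj^{2H/D}\lambda_j<\infty$. In the rescaled units we therefore have
$$
|f(\theta)-f(u)|\le C|\theta-u|^H/\sigma_0.
$$
Lemma 2 applies to the whole population in use, with $a\le1$ and $Q\le C\sigma_0^{-D/H}$. The event $|\hat\theta-\theta|\le\varrho$ is $C\varrho^D$-thin. Taking $A=1$ and $z=2$ bounds its probability by $e^{-2}+C\sigma_0^{-D/H}\varrho^D$, for any number of readouts.

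Thus $\mathrm{err}_\infty\ge c\,\sigma_0^{1/H}$. Since $H<1$ is arbitrary, $\mathrm{err}_{2D}\le\mathrm{err}_\infty^{\,1-o(1)}$.

### B. Necessity of Eq. (13)

If Eq. (13) fails, then $n^\alpha\lambda_n$ is unbounded for some $\alpha\in(1,1+2/D)$. There are then arbitrarily large even $N$ such that $n^\alpha\lambda_n\le N^\alpha\lambda_N$ for all $n\le N$. In this section $N$ denotes such an index, and the decoder may also use neurons beyond it.

Choose $\sigma_0^2=N\lambda_N/\log^2N$. This tends to zero because $N\lambda_N\le\sum_j\lambda_j$. We have
$$
N\mu_N=\log^2N,\qquad\mu_n\le\frac{\log^2N}{N}\Big(\frac Nn\Big)^\alpha\quad(n\le N).\tag{S18}
$$

*The ideal observer.* For a point $u$, use the weights $w_j(u)=\mu_Nf_j(u)/\mu_j$ for $j\le N$. The readout has mean $2\mu_NS_{N/2}(\theta-u)$ and variance at most $\log^2N$.

Evaluate it on a grid of $O(N)$ points with spacing $cN^{-1/D}$, where $c$ is small. At the grid point nearest to $\theta$, the mean is at least $\frac34\log^2N$. At distances above $CN^{-1/D}$, it is at most $\frac14\log^2N$, by Eq. (S12). With probability tending to one, the noise is $O(\log^{3/2}N)$ at all grid points. Choosing the largest readout therefore gives
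$$
\mathrm{err}_\infty\le CN^{-1/D}.\tag{S19}
$$

*A fixed number $T$ of readouts.* Put $H=D(\alpha-1)/2\in(0,1)$, and for $0\le t\le T$ define
$$
q_t=\Big(\frac{1-H}{2\alpha}\Big)^t,\qquad n_t=\lfloor N^{1-q_t}\rfloor.
$$
Equation (S18) gives $(1+G_n)^{D/2}\le N^{H+o(1)}n^{1-H}$ for $n\le N$. Apply Eq. (S4) with $m=n=n_t$, and let $Q_t$ be the number of cubes. Then
$$
Q_t\le N^{1-(1-H)q_t+o(1)},\qquad\mu_{n_t+1}\le N^{-1+\alpha q_t+o(1)}.
$$
In particular, for $1\le t\le T$,
$$
Q_{t-1}\,\mu_{n_t+1}\le N^{-(1-H)q_{t-1}/2+o(1)}\to0.\tag{S20}
$$
By Lemma 2 with large fixed $A$ and $z$, any $\beta$-thin events with $Q_t\beta\to0$ have $P_{n_t}$-probability tending to zero.

We claim that the laws of $(\theta,y_1,\dots,y_t)$ under $P$ and $P_{n_t}$ are at distance $o(1)$. This is trivial for $t=0$. Assume it for $t-1$, and apply Lemma 1 to the first $t$ readouts, with $n=n_t$ and fixed $v$.

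The event $B$ is $(t\mu_{n_t+1}/v)$-thin, so $P_{n_{t-1}}(B)\to0$ by Eq. (S20). It depends only on $\theta$ and the first $t-1$ readouts, so $P(B)\to0$ by the induction hypothesis. Equation (S2) bounds the distance at step $t$ by $\sqrt v/2+o(1)$. Since $v$ is arbitrary, the claim follows.

Finally, put $c_T=(1-H)q_T/2>0$ and $\varrho=N^{-(1-c_T)/D}$. The event $|\hat\theta-\theta|\le\varrho$ is $C\varrho^D$-thin, and $Q_T\varrho^D\to0$. Its probability tends to zero under $P_{n_T}$, and hence under $P$. Thus, for large $N$ in our sequence,
$$
\mathrm{err}_T\ge N^{-(1-c_T)/D}.
$$
Together with Eq. (S19), this excludes $\mathrm{err}_T\le\mathrm{err}_\infty^{\,1-o(1)}$ for every fixed $T$, and proves Theorem 4. ∎
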